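# A One-Point Proof of Contraction for Non-Smooth Discrete-Time Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction metrics certify that the trajectories of a dynamical system approach one another. Li, Zhong, Hu and Zhang (2025) showed that a local finite-difference inequality implies contraction in a Riemannian distance, even when the dynamics are not differentiable. Their proof approximates the image of a curve by a piecewise regular curve. We give a short, self-contained proof that needs no such approximation. Rolle's argument selects one point on the original curve, and the finite-difference inequality is applied at that point alone. The proof gives the contraction rate without loss and does not use the uniformity assumptions of the original theorem.

## 1. Introduction

Contraction analysis studies stability through the distance between pairs of trajectories (Lohmiller and Slotine, 1998; Tran et al., 2018). Its classical criteria involve the Jacobian of the dynamics, which need not exist when the controller is a ReLU network. Li et al. (2025, Theorem 3) replaced the Jacobian by a difference between nearby states. The resulting scalar inequality can be checked by a neural network verifier (see also Li et al., 2026).

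The difficulty in their theorem is that distance is measured along piecewise regular curves, and a non-smooth map does not preserve this class. Li et al. therefore reparametrize a curve by arclength, approximate its image by a polygon, and increase the rate to absorb the error. Other proofs can be assembled from results on pointwise Lipschitz maps (Hu and Kirk, 1978; Durand and Jaramillo, 2009), Dini derivatives, or continuous Riemannian metrics (Burtscher, 2015). Each of these relies on a separate comparison or approximation theorem.

We follow instead the distance between the image of the starting point and the image of a moving point. This is a continuous real function, and it suffices to examine the minimum of one auxiliary function built from it. The device is classical: it is the proof of Cauchy's mean value theorem by Rolle's argument, in the one-sided form familiar from the theory of Dini derivatives (Young and Young, 1909). This note contributes:

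- A **direct proof** of the theorem of Li et al., with no approximating curve, fine partition, reparametrization or differential comparison lemma.
- The **exact rate** $\rho$, where the original argument works with $\rho'\in(\rho,1)$, under **weaker hypotheses**. Uniform continuity of the metric, its uniform lower bound and the uniform radius are all unnecessary.

## 2. Preliminaries

**Notations.** We consider the system

$$x_{k+1}=f(x_k) \tag{1}$$

on a set $\mathcal X\subset\mathbb R^n$ that is forward invariant, meaning $f(\mathcal X)\subset\mathcal X$. Let $\mathbb S^{n\times n}_{++}$ be the set of symmetric positive definite matrices, and let $\|v\|_P=\sqrt{v^\top Pv}$ for $P$ in this set. The relation $P\preceq Q$ means that $Q-P$ is positive semidefinite. The closed $\ell_\infty$ ball with center $x$ and radius $\epsilon$ is $B(x;\epsilon)$.

**Riemannian Distance.** A continuous curve $\gamma:[a,b]\to\mathcal X$, with $0\le a\le b$, is *admissible* if $[a,b]$ splits into finitely many closed intervals on each of which $\gamma$ is $C^1$ with nowhere vanishing derivative. In particular, it has a nonzero right derivative $\gamma'_+(t)$ at every $t<b$. The case $a=b$ is a one-point curve of length zero. Let $\Gamma_{x,y}$ be the set of admissible curves from $x$ to $y$. For continuous $M:\mathcal X\to\mathbb S^{n\times n}_{++}$, define, as in Li et al. (2025),

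$$L(\gamma)=\int_a^b\|\gamma'(t)\|_{M(\gamma(t))}\,dt,\qquad d(x,y)=\inf_{\gamma\in\Gamma_{x,y}}L(\gamma). \tag{2}$$

**Contraction Metrics.** The property to be proved is the following.

**Definition 1 (Contraction).** *System (1) is contracting on $\mathcal X$ in a metric $d$, with rate $\rho\in(0,1)$, if $d(f(x),f(y))\le\rho\,d(x,y)$ for all $x,y\in\mathcal X$.*

## 3. Contraction by Rolle's Argument

Theorem 3 of Li et al. (2025) is the special case of the next statement in which $M$ is uniformly continuous, $\mu I\preceq M$ for some $\mu>0$, and $\epsilon_x$ does not depend on $x$.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^n$ be open and connected, let $f:\mathcal X\to\mathcal X$ and $M:\mathcal X\to\mathbb S^{n\times n}_{++}$ be continuous, and let $0<\rho<1$. Suppose that for each $x\in\mathcal X$ there is an $\epsilon_x>0$ such that*

$$\|f(y)-f(x)\|_{M(f(x))}\le\rho\,\|y-x\|_{M(x)}\qquad\text{for all }y\in B(x;\epsilon_x)\cap\mathcal X. \tag{3}$$

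*Then system (1) is contracting on $\mathcal X$ with rate $\rho$ in the metric $d$ of (2).*

We first record some standard facts about $d$. They do not involve $f$.

**Lemma 3.** *The function $d$ is a metric on $\mathcal X$, each $d(z,\cdot)$ is continuous, and for each fixed $p\in\mathcal X$,*

$$d(p,q)\le(1+o(1))\,\|q-p\|_{M(p)}\qquad\text{as }q\to p. \tag{4}$$

**Proof:** An open connected set is polygonally connected, so $d$ is finite. One-point curves, reversal and concatenation give $d(x,x)=0$, symmetry and the triangle inequality. If $y\ne x$, take a ball $B(x;\delta)\subset\mathcal X$ that omits $y$ and on which $\frac14M(x)\preceq M$. Every curve from $x$ to $y$ reaches the boundary of this ball, so $d(x,y)\ge\frac12\min_{\|v\|_\infty=\delta}\|v\|_{M(x)}>0$.

Given $\lambda>1$, continuity gives $M\preceq\lambda^2M(p)$ on some ball about $p$ contained in $\mathcal X$. For $q\ne p$ in this ball, the straight segment from $p$ to $q$ is admissible and has length at most $\lambda\|q-p\|_{M(p)}$. This proves (4), which is trivial when $q=p$. Continuity of $d(z,\cdot)$ follows from $|d(z,q)-d(z,p)|\le d(p,q)$. $\blacksquare$

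**Proof of Theorem 2:** Let $x\ne y$, and let $\gamma:[a,b]\to\mathcal X$ belong to $\Gamma_{x,y}$. Put $r=d(f(x),f(y))/L(\gamma)$. The function

$$F(t)=d\big(f(x),f(\gamma(t))\big)-r\,L(\gamma|_{[a,t]})$$

is continuous and satisfies $F(a)=F(b)=0$, so it attains its minimum at some $t\in[a,b)$. Write $p=\gamma(t)$ and $q=\gamma(t+h)$. As $h\downarrow0$ we have $q\to p$ and $f(q)\to f(p)$, and therefore

$$
\begin{aligned}
r\,L(\gamma|_{[t,t+h]})
&\le d(f(x),f(q))-d(f(x),f(p)) &&\text{since }F(t)\le F(t+h)\\
&\le d(f(p),f(q)) &&\text{by the triangle inequality}\\
&\le(1+o(1))\,\|f(q)-f(p)\|_{M(f(p))} &&\text{by (4) at }f(p)\\
&\le(1+o(1))\,\rho\,\|q-p\|_{M(p)} &&\text{by (3) at }p.
\end{aligned}
$$

Both $L(\gamma|_{[t,t+h]})/h$ and $\|q-p\|_{M(p)}/h$ tend to $\|\gamma'_+(t)\|_{M(p)}>0$. Hence $r\le\rho$, that is, $d(f(x),f(y))\le\rho L(\gamma)$. Taking the infimum over $\gamma$ completes the proof. $\blacksquare$

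## 4. Comparison with Existing Arguments

The proof of Li et al. is the only one we know that was written for this theorem. We compare ours with it and with the alternatives that general results provide. Nothing in this section is used in Section 3.

### 4.1. Arguments That Approximate the Image Curve

**Polygons.** Li et al. (2025, Lemma 4) construct an admissible polygon uniformly close to $f\circ\gamma$. They then transfer a difference-quotient bound to it, in passing from their equation (12) to their equation (13). As written, this step needs more than uniform closeness, since a zigzag can stay arbitrarily close to a constant curve while being arbitrarily long.

The step can be repaired by inscribing a fine polygon and estimating each edge. This requires a version of (4) that is uniform along the image curve, a partition adapted to both curves, and a limit of sums. Our proof uses (3) at one point and needs no uniform estimate.

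**Absolutely Continuous Curves.** Under the original hypotheses, $f\circ\gamma$ is Lipschitz. Differentiating it almost everywhere gives $L(f\circ\gamma)\le\rho L(\gamma)$. One must then show that absolutely continuous curves define the same distance as admissible ones. Burtscher (2015, Theorem 3.11 and Corollary 3.13) proves the corresponding statement for piecewise smooth curves by mollification. Our proof needs neither that result nor any measure theory.

### 4.2. Arguments That Integrate a Pointwise Bound

**Pointwise Lipschitz Maps.** Passing from pointwise contraction to bounds along curves is an old theme in fixed point theory (Hu and Kirk, 1978; Ciesielski and Jasinski, 2018). Here one could apply Lemma 2.3 of Durand and Jaramillo (2009) to $d(f(x),f(\cdot))$. That lemma bounds the increment of a function along a rectifiable curve by the length times the supremum of its pointwise Lipschitz constants. Besides Lemma 3, this route needs the reverse estimate $d(p,q)\ge(1-o(1))\|q-p\|_{M(p)}$ and the finite covering argument that proves their lemma.

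**Dini Derivatives.** This route is the closest to ours. Inequalities (3) and (4) bound the upper metric derivative of $f\circ\gamma$ along each regular piece. A comparison lemma, such as Lemma 5 of Wu (2026), then integrates the bound. The usual proof of such a lemma adds a positive slack to the bound, runs a continuation argument, and lets the slack tend to zero.

Our proof keeps the same local estimate and removes the comparison lemma. Choosing $r$ to be the ratio we want to bound makes the endpoint values of $F$ agree, and $r\le\rho$ is then read off at a minimum. Corners need no separate treatment, because only a right derivative is taken.

## 5. Conclusion

The contraction criterion of Li et al. follows from the length of a straight segment and the extreme value theorem. Whenever inequality (3) has been verified for continuous $f$ and $M$ on an open, connected, forward invariant set, the system contracts in the associated Riemannian distance at the verified rate $\rho$.
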